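# The Price of a Deadline for Data Dissemination in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of transmissions in the data dissemination problem of Kubjas and Skachek depends on the number of rounds. The network is a strongly connected directed graph with at most $k$ nodes and diameter $r_0\ge 2$, and every node requests all the symbols that it lacks. We bound the worst-case ratio between the optimum for $r$ rounds and the optimum for unlimited rounds, for fixed $r_0$, any fixed finite field, and $k\to\infty$. For $r=r_0$, the ratio is $\Theta(k)$. For $r=r_0+s$ with $1\le s\le r_0$, it is $(r_0-1+o(1))\ln^{(s)}k$, where $\ln^{(s)}$ is the $s$ times iterated logarithm. For $r\ge 2r_0+1$, it is at most $r_0+2$. Thus each extra round takes a logarithm of the ratio, and the ratio becomes bounded at exactly $2r_0+1$ rounds. We also show that, for every $r\ge r_0$, the multi-round upper bound of Kubjas and Skachek exceeds the optimum by a factor $\Theta(k)$ in the worst case.

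## I. Introduction

In the *data dissemination problem* [1], the nodes of a directed broadcast network hold some information symbols and request others. They communicate in rounds, and the cost of a protocol is its total number of transmissions. When every node requests all that it lacks, Kubjas and Skachek give a protocol with $r_0$ rounds, where $r_0$ is the diameter. Its cost is an upper bound on the optimum for every $r\ge r_0$. This bound does not decrease with $r$, and its tightness is examined in [1] by experiments on four-node networks.

The case of a complete graph is the *cooperative data exchange problem* [2]. Courtade and Wesel [3] characterized, for large fields, the feasible $r$-round schedules in multihop networks. They also showed that one round is optimal on a complete graph. Gonen and Langberg [4] related the problem without a deadline to fractional domination. They obtained an $O(\log k)$-approximation for undirected graphs with disjoint side information.

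Time and cost have been considered together for uncoded *multi-broadcast*. Levin, Kowalski and Segal [5] enlarge a connected dominating set by a constant factor so that its diameter is at most $4r_0$. The completion time of coded broadcast over unit-capacity links, which is a different objective, was recently determined in [6]. We are not aware of earlier work that determines the worst-case cost of a deadline for coded dissemination. Trade-offs governed by an iterated logarithm are known in two-party communication complexity [7].

**Example I.1.** Take nodes $\sigma,g,o$ and $p_j,u_j$ for $j=1,\dots,M$. Every node is heard by $g$ and by all the $p_j$. In addition, $p_j$ is heard by $u_j$, the node $g$ is heard by $\sigma$ and $o$, and $o$ is heard by everybody. The diameter is two. Suppose that only $\sigma$ has $x_1$. In two rounds, $u_j$ can get $x_1$ only from $p_j$, so more than $M$ transmissions are needed. In three rounds, it suffices that $\sigma$, $g$ and $o$ transmit once each.

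We determine how much of this loss can remain after further rounds are allowed. In directed networks of fixed diameter $r_0\ge2$, with every node requesting all that it lacks, the worst-case loss with $s$ extra rounds is $(r_0-1+o(1))\ln^{(s)}k$ for $1\le s\le r_0$. It is bounded for $s>r_0$. The upper bounds come from a transformation that shortens an arbitrary protocol. The lower bounds come from networks in which the whole loss disappears when just one more round is allowed. In symmetric networks, by contrast, three extra rounds always give a loss of $O(r_0)$.

The proofs use several standard tools: rounding of fractional covers [8], random set systems with large covering number [9], random linear codes [10], and MDS codes on combination networks [11]. The link to fractional domination, inequality (3) below, is taken from [4].

## II. Notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbb F$ be a finite field with $q$ elements. Put $\ln^{(1)}k=\ln k$ and $\ln^{(s+1)}k=\ln\ln^{(s)}k$. Denote by $\ln^*k$ the least $s\geq 1$ with $\ln^{(s)}k<1$.

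For a directed graph $\mathcal G(\mathcal V,\mathcal E)$, the set of in-neighbors of a node $u$ is $\mathcal N_{in}(u)$. The diameter is the largest directed distance between two nodes. The graph is *symmetric* if the reverse of every edge is an edge.

For $\mathbf x\in\mathbb F^n$ and $J\subseteq[n]$, the vector $\mathbf x^J$ agrees with $\mathbf x$ on $J$ and is zero elsewhere.

## III. Problem setup

We use the model of [1, Section VI]. An *instance* consists of a strongly connected directed graph $\mathcal G$ and sets $\mathcal P_\ell\subseteq[n]$, $\ell\in\mathcal V$, whose union is $[n]$. The information vector is $\mathbf x\in\mathbb F^n$. The node $\ell$ possesses $x_j$ for $j\in\mathcal P_\ell$, and requests $x_j$ for $j\in\mathcal T_\ell=[n]\setminus\mathcal P_\ell$. We assume that some $\mathcal T_\ell$ is nonempty.

A protocol is designed centrally and has a fixed schedule. In each round, each node broadcasts a prescribed number of linear combinations of the symbols that it held or received before that round. All its out-neighbors receive them. Each broadcast element of $\mathbb F$ is one transmission.

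Let $\tau(r)$ be the least number of transmissions that satisfies all requests within $r$ rounds, and let $\tau(\infty)=\min_r\tau(r)$. A network of diameter $r_0$ is $r_0$-solvable [1, Lemma III.1], so $\tau(r)$ is finite for $r\ge r_0$.

**Definition III.1.** For $r\ge r_0$, the *price of the deadline* $r$ is
$$\rho(k,r_0,r)=\sup\frac{\tau(r)}{\tau(\infty)},$$
where the supremum is over all instances with at most $k$ nodes and diameter $r_0$. The number $n$ of symbols is arbitrary.

**Theorem III.1.** *Fix a finite field $\mathbb F$ and $r_0\ge2$. As $k\to\infty$:*

1. *$\rho(k,r_0,r_0)=\Theta(k)$;*
2. *$\rho(k,r_0,r_0+s)=(r_0-1+o(1))\ln^{(s)}k$ for $1\le s\le r_0$;*
3. *$\rho(k,r_0,r)\le r_0+2$ for all $r\ge2r_0+1$.*

Part 1 is contained in Proposition VI.1. Part 2 follows from Corollary IV.4 and Theorem V.5. Part 3 is Proposition IV.2.

**Remark III.1.** The theorem also holds if $\tau(r)$ is defined with arbitrary encoding and decoding functions, still with a fixed schedule. The lower bounds only count nodes that transmit, and the upper bounds do not use linearity of the protocol being shortened.

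## IV. Protocols with extra rounds

Throughout this section, fix a protocol with $\tau=\tau(\infty)$ transmissions. Let $t_v$ be the total number of transmissions of the node $v$, and let $z_v(\mathbf x)\in\mathbb F^{t_v}$ be the list of symbols that $v$ sends on input $\mathbf x$.

**Lemma IV.1.** *Let $J\subseteq[n]$. If every node $v$ broadcasts $z_v(\mathbf x^J)$, then every node can recover $\mathbf x^J$.*

*Proof.* A node $u$ knows the coordinates of $\mathbf x^J$ in $\mathcal P_u$. It also receives everything that it would receive in the fixed protocol on input $\mathbf x^J$. Hence it can apply its decoder from that protocol. ∎

**Proposition IV.2.** *Every instance of diameter $r_0$ satisfies $\tau(2r_0+1)\le(r_0+2)\,\tau(\infty)$.*

*Proof.* Fix a node $\ell$. Let $\mathsf d_\ell$ be the sum, over $j\in\mathcal T_\ell$, of the distance from the nearest holder of $x_j$ to $\ell$. Then $\mathsf d_\ell\le\tau$ by [1, Proposition VI.1]. Indeed, for each $h\ge1$, the nodes at distance exactly $h$ to $\ell$ must make at least as many transmissions as there are symbols with no holder at distance less than $h$. Summing over $h$ gives the inequality.

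In the first $r_0$ rounds, route the missing symbols to $\ell$, at cost $\mathsf d_\ell$. In the next $r_0$ rounds, route $z_v(\mathbf x)$ from $\ell$ to each $v$, at cost at most $r_0\tau$. In the last round, apply Lemma IV.1 with $J=[n]$, at cost $\tau$. ∎

With fewer rounds, there may be no time to collect the data at one node and send it out again. We then collect it at several nodes. Each extra round lets us replace these nodes by a smaller set that dominates them.

**Theorem IV.3.** *Consider an instance with at most $k$ nodes, $k\ge3$, and diameter $r_0$. Let $m$ be an integer with $1\le m\le\ln k$, and define*
$$a_1=\big(\sqrt{\ln k}+\sqrt m\big)^2+1,\qquad a_{j+1}=\ln a_j+2 .$$
*Then, for every $s\ge1$,*
$$\frac{\tau(r_0+s)}{\tau(\infty)}\le(r_0-1)\,a_s+\frac{4s\,a_1}{m}+r_0+2. \tag{1}$$

The proof is given in the appendix.

**Corollary IV.4.** *Let $k\ge3$ and $r_0\ge 2$.*

1. *$\rho(k,r_0,r_0+1)\le(r_0-1)\ln k+O\big(r_0(\ln k)^{3/4}\big)$.*
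2. *For $2\le s\le\ln^*k$, we have $\rho(k,r_0,r_0+s)\le(r_0-1)(\ln^{(s)}k+4)+40s+r_0+2$.*
3. *$\rho(k,r_0,r_0+\ln^*k)\le46\,r_0$.*

*Proof.* For Part 1, take $m=\lfloor\sqrt{\ln k}\rfloor$ in (1).

For Part 2, take $m=\lfloor\ln k\rfloor$. Then $a_1\le5\ln k$ and $a_1/m\le10$. If $a_j\le5\ln^{(j)}k$, then $a_{j+1}\le\ln^{(j+1)}k+4$. The last quantity is at most $5\ln^{(j+1)}k$ whenever $j+1<\ln^*k$. By induction, $a_s\le\ln^{(s)}k+4$.

Part 3 follows from Part 2 if $\ln^*k\le r_0$, and from Proposition IV.2 otherwise. ∎

**Proposition IV.5.** *If $\mathcal G$ is symmetric and has diameter $r_0\ge2$, then $\tau(r_0+3)\le(2r_0+121)\,\tau(\infty)$.*

This proof is also in the appendix.

## V. Lower bounds

Fix $r_0\ge2$ and $1\le s\le r_0$. We first build a layered graph through which coded symbols pass cheaply, but which is expensive to cover. We then embed it in a network of diameter $r_0$, so that any protocol with $r_0+s$ rounds has to pay for a separate cover for each symbol.

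### A. Layered graphs

**Definition V.1.** A *layered graph* $B$ of depth $s$ has disjoint nonempty layers $A_1,\dots,A_{s+1}$, and each edge goes from a layer to the next one. Every node of $A_{h+1}$ has exactly $d_h\ge1$ in-neighbors. The *weight* of $B$ is
$$W(B)=\sum_{h=1}^s\frac{|A_h|}{d_h}.$$
A *cover* is a subset of $A_1\cup\dots\cup A_s$ from which every node of $A_{s+1}$ is reachable. The least size of a cover is $c(B)$.

Any node of a cover can be replaced by one of its ancestors in $A_1$. Hence some smallest cover lies in $A_1$.

For an integer $L\ge4$, put $K_1=L^3e^{L+5}$ and $K_{j+1}=K_j^{4K_j}$. As $L\to\infty$, we have $\ln\ln K_{j+1}=(1+o(1))\ln K_j$. By induction, for fixed $s$,
$$\ln^{(s)}K_s=(1+o(1))L. \tag{2}$$

**Lemma V.1.** *For all $s\ge1$ and $L\ge4$, there is a layered graph $B$ of depth $s$ with at most $K_s$ nodes such that*
$$W(B)\ge L\qquad\text{and}\qquad c(B)\ge(L-2s)\,W(B).$$
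*For $s=1$, it has $|A_1|=L^3$.*

See the appendix for the proof.

### B. The network

Let $B$ be a layered graph of depth $s$, and put
$$Q=\sum_{h=1}^s|A_h|,\qquad n=Q\,d_1\cdots d_s,\qquad M=r_0\,n\,Q .$$
Each node of the network has a *level* in $\{0,\dots,s+1\}$. A node $v$ of level $h\ge1$ also has a *shadow* $\varphi(v)\in A_h$.

**Step 1.** Start with the following nodes.

- The nodes of $A_h$, for $h\in[s]$. They have level $h$ and are their own shadows.
- For each $w\in A_{s+1}$, a group of $M$ *clients* with level $s+1$ and shadow $w$.
- A *hub* $o$ and *sources* $\sigma_1,\dots,\sigma_n$, all of level $0$.

The source $\sigma_i$ possesses $x_i$. There is no other side information.

A *lane of color $i$* to a node $v$ is a path
$$\sigma_i\to p_1\to\dots\to p_{r_0-1}\to v$$
whose inner nodes are new. The node $p_j$ has *color* $i$ and *position* $j$. The source $\sigma_i$ has color $i$ and position $0$. The other nodes of Step 1 are uncolored.

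**Step 2.** For each $i\in[n]$, add a lane of color $i$ to the hub and to every client. The inner nodes of these lanes have level $0$. The lanes to the hub are called *spines*.

**Step 3.** For $h=s,s-1,\dots,1$ in turn, add a lane of each color to every node $v$ of level $h$, including the nodes created earlier in this step. Give $p_j$ the level $\max\{0,\,h-r_0+j\}$. Choose a path in $B$ from $A_1$ to $\varphi(v)$. If $p_j$ has level $h'\ge1$, its shadow is the node of this path in $A_{h'}$. All the new nodes have level less than $h$, so the process ends.

**Step 4.** Add the following edges, omitting loops and repetitions.

- (E1) To each node $v$ of level at least $2$, from every in-neighbor of $\varphi(v)$ in $B$.
- (E2) From the hub to every node of level at most $1$.
- (E3) From the last inner node of each spine to every node of level $0$.
- (E4) From every node of color $i$ to every node of color $i$ and position $1$, and from every uncolored node to every node of color $1$ and position $1$.

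Since $s\le r_0$, every node of position $1$ has level at most $1$. This is the only use of the assumption $s\le r_0$. It follows that all edges of types (E2)–(E4) end at level at most $1$, and that the network has the following property.

> $(\ast)$ Let $(u,v)$ be an edge such that $v$ has level at least $2$, and suppose it is not the last edge of a lane to a client. Then the level of $u$ is one less than that of $v$, and $(\varphi(u),\varphi(v))$ is an edge of $B$.

**Lemma V.2.** *The network has diameter $r_0$. Every uncolored node is at distance exactly $r_0$ from every source.*

*Proof.* For each $i$, every node $v$ is the end of a walk from $\sigma_i$ of length between $1$ and $r_0$. If $v$ has positive level, use its lane. Otherwise, use the spine and (E3).

The second node of this walk has color $i$ and position $1$. By (E4), any node of color $i$ can therefore replace $\sigma_i$ at the start of the walk. If $i=1$, so can any uncolored node. Thus the diameter is at most $r_0$.

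An edge leaving a node of color $i$ and position $j\le r_0-2$ ends at a node of color $i$ and position at most $j+1$. Hence all nodes within distance $r_0-1$ of $\sigma_i$ have color $i$. ∎

**Lemma V.3.** *Over every finite field, $\tau(r_0+s+1)\le n\,(W(B)+r_0+1)$.*

*Proof.* In the first $r_0$ rounds, send the symbols to the hub along the spines, at cost $r_0n$. In round $r_0+1$, the hub broadcasts $\mathbf x$, at cost $n$. Now all nodes of level at most $1$ know $\mathbf x$.

For $h\in[s]$, use round $r_0+1+h$ as follows. View $\mathbf x$ as the $d_h$ coefficients of a polynomial of degree less than $d_h$ over the extension field of size $q^{n/d_h}\ge2^Q>|A_h|$. Assign distinct points of this field to the nodes of $A_h$, which already know $\mathbf x$. Each of them broadcasts the value at its point. This value consists of $n/d_h$ linear combinations over $\mathbb F$.

By (E1), every node of level $h+1$ receives $d_h$ values and can interpolate. The round costs $n|A_h|/d_h$. ∎

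**Lemma V.4.** *In every protocol with at most $r_0+s$ rounds, at least $(r_0-1)\,n\,c(B)$ distinct nodes transmit.*

We prove this lemma in the appendix.

**Theorem V.5.** *Fix a finite field, $r_0\ge2$, $1\le s\le r_0$ and $0<\varepsilon<1$. For every sufficiently large $k$, there is an instance with at most $k$ nodes and diameter $r_0$ such that*
$$\tau(r_0+s)\ge(1-\varepsilon)(r_0-1)\ln^{(s)}k\cdot\tau(r_0+s+1).$$

*Proof.* Take $B$ from Lemma V.1. By Lemmas V.3 and V.4, as $L\to\infty$,
$$\frac{\tau(r_0+s)}{\tau(r_0+s+1)}\ge\frac{(r_0-1)(L-2s)\,W(B)}{W(B)+r_0+1}=(r_0-1-o(1))\,L .$$

It remains to count the nodes. By induction on $h$, a node of level $h\le s$ together with everything recursively attached to it in Step 3 accounts for at most $(nr_0)^h$ nodes. The total is therefore at most
$$Q\,(nr_0)^s+M\,|A_{s+1}|\,nr_0+nr_0+1 .$$
Since $n\le Q^{s+1}$, this is at most $K_sQ^{C}$, where $C$ depends only on $r_0$.

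If $s=1$, then $Q=L^3$. If $s\ge2$, then $Q\le K_s$. In both cases, (2) gives $\ln^{(s)}(K_sQ^C)=(1+o(1))L$. Hence, for $L=\lfloor(1-\varepsilon/2)\ln^{(s)}k\rfloor$ and large $k$, the network has at most $k$ nodes and satisfies the claimed inequality. ∎

## VI. Comparison with the rank optimization bound

In the protocol of [1, Theorem VI.4], every node learns in each round all the symbols that its in-neighbors possess. Rank minimization is used to do this as cheaply as possible in each round. Denote the total cost by $\tau_{\mathrm{KS}}$. It is the same for all $r\ge r_0$.

**Proposition VI.1.** *Fix $r_0\ge2$. Every instance with at most $k$ nodes and diameter $r_0$ satisfies*
$$\tau(r_0)\le\tau_{\mathrm{KS}}\le k\,\tau(\infty).$$
*For large $k$, there is such an instance with $\tau(r_0)=\Omega(k)\,\tau(r_0+1)$, and there is one with $\tau_{\mathrm{KS}}=\Omega(k)\,\tau(r_0)$.*

*Proof.* Each newly learned symbol can be delivered by one uncoded transmission, so $\tau_{\mathrm{KS}}\le\sum_\ell|\mathcal T_\ell|$. Each term of this sum is at most $\tau(\infty)$.

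For the examples, carry out Steps 1, 2 and 4 with $n=1$, no layers, and $M$ clients of level $1$. The network has $(M+1)r_0+1$ nodes, and the proof of Lemma V.2 applies unchanged. A client hears only the hub and the last inner node of its own lane.

The hub is at distance $r_0$ from the source. In $r_0$ rounds, therefore, every client must be served through its lane, and $\tau(r_0)\ge M$. Sending $x_1$ along the spine and then from the hub gives $\tau(r_0+1)\le r_0+1$.

Now give $x_1$ also to the last inner node of every lane. The protocol of [1] must serve all clients in the first round, so $\tau_{\mathrm{KS}}\ge M$. However, two transmissions in two rounds suffice: one by the last inner node of the spine, and one by the hub. ∎

**Remark VI.1.** We have not determined the best constants in Parts 1 and 3 of Theorem III.1. The orders of growth for symmetric networks with one or two extra rounds also remain open.

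## VII. Appendix

Two lemmas are needed for Theorem IV.3. We keep the notation of Section IV. Choose a node $\ell$ with the smallest request set, and put
$$T=\mathcal T_\ell,\qquad\mu=|T| .$$
Assume for now that $\mu\ge1$, and let $\gamma=\tau/\mu$. Every node must receive at least as many symbols as it requests. Thus
$$\sum_{v\in\mathcal N_{in}(u)}t_v\ge\mu\qquad\text{for all }u\in\mathcal V. \tag{3}$$
In particular, $\gamma\ge1$. A *sample* is a random node that equals $v$ with probability $t_v/\tau$. By (3), a sample lies in any given $\mathcal N_{in}(u)$ with probability at least $1/\gamma$.

**Lemma VII.1.** *Let $Z\subseteq\mathcal V$ and $|Z|\le a\gamma$, where $a>1$. There is a set $Z'$ with $|Z'|\le(\ln a+2)\gamma$ that contains an in-neighbor of every node of $Z$.*

*Proof.* Take $\lceil\gamma\ln a\rceil$ independent samples. The expected number of nodes of $Z$ with no sampled in-neighbor is at most $a\gamma e^{-\ln a}=\gamma$. Fix an outcome with at most $\gamma$ such nodes, and add one in-neighbor for each. The resulting set has size at most $\gamma\ln a+1+\gamma\le(\ln a+2)\gamma$. ∎

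**Lemma VII.2.** *Let $m$ and $a_1$ be as in Theorem IV.3. There are a set $Z_1$ with $|Z_1|\le a_1\gamma$ and at most $4a_1\tau/m$ symbols, each determined by $\mathbf x^T$ and assigned to a node of $Z_1$, with the following property. If each of these symbols is broadcast by its assigned node, then every node can recover $\mathbf x^T$.*

*Proof.* We distinguish two cases.

1) Suppose that $\mu\le\ln k$. Let $Z_1=\{v:t_v>0\}$, and assign $z_v(\mathbf x^T)$ to $v$. Then $|Z_1|\le\tau=\mu\gamma\le a_1\gamma$. There are $\tau\le4a_1\tau/m$ symbols, and Lemma IV.1 applies.

2) Suppose that $\mu>\ln k$. Take $N=\lfloor a_1\gamma\rfloor$ independent samples, and put
$$\alpha=N/\gamma>\big(\sqrt{\ln k}+\sqrt m\big)^2,\qquad\theta=m/\alpha<1 .$$
Let $Y_u$ be the number of samples in $\mathcal N_{in}(u)$, counted with multiplicity. Using $\ln y\le2(\sqrt y-1)$, we obtain
$$\begin{aligned}\Pr[Y_u<m]&\le\theta^{-m}\,\mathbb E\,\theta^{Y_u}\le\theta^{-m}\Big(1-\frac{1-\theta}{\gamma}\Big)^N\\&\le e^{\,m\ln(\alpha/m)-\alpha+m}\le e^{-(\sqrt\alpha-\sqrt m)^2}<\frac1k .\end{aligned}$$
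Hence we can fix the samples so that $Y_u\ge m$ for all $u$. Let $Z_1$ be the set of sampled nodes.

To each of the $N$ samples, assign $b=\lceil(\mu+\log_2k)/m\rceil$ independent uniformly random linear combinations of the symbols $x_j$, $j\in T$. Every node hears at least $mb$ of these combinations. Their coefficient vectors fail to span $\mathbb F^\mu$ only if they are all orthogonal to some nonzero vector. This has probability at most $(q^\mu-1)q^{-mb}<1/k$. So some choice of coefficients works for all nodes.

Finally, $m\le\ln k<\mu$ implies $b\le4\mu/m$. The number of symbols is $Nb\le4a_1\tau/m$. ∎

*Proof (Theorem IV.3).* We run two protocols in parallel, one for the symbols that $\ell$ possesses and one for the rest.

1) The node $\ell$ knows $\mathbf x^{\mathcal P_\ell}$, so it can compute $z_v(\mathbf x^{\mathcal P_\ell})$ for every $v$. In the first $r_0$ rounds, it routes these symbols to $v$. In round $r_0+1$, every $v$ broadcasts them. By Lemma IV.1, all nodes recover $\mathbf x^{\mathcal P_\ell}$. The cost is at most $(r_0+1)\tau$. If $\mu=0$, the proof is complete.

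2) Take $Z_1$ from Lemma VII.2. Apply Lemma VII.1 repeatedly to obtain $Z_2,\dots,Z_s$ with $|Z_j|\le a_j\gamma$. Every node of $Z_1$ is within distance $s-1$ from some node of $Z_s$.

For each $j\in T$, fix a holder of $x_j$, and let it broadcast $x_j$ in the first round. Then forward $x_j$ along a shortest path to each node of $Z_s$. Each path needs at most $r_0-1$ further transmissions. After round $r_0$, all nodes of $Z_s$ know $\mathbf x^T$, and the cost so far is at most
$$\mu+(r_0-1)\,\mu\,|Z_s|\le\tau+(r_0-1)\,a_s\tau .$$

Each symbol of Lemma VII.2 is now computed at a node of $Z_s$ and routed to its assigned node within $s-1$ rounds. That node broadcasts it in round $r_0+s$. This costs at most $s\cdot4a_1\tau/m$, and all nodes recover $\mathbf x^T$.

The sum of the costs gives (1). ∎

*Proof (Proposition IV.5).* If $\mu=0$, the first part of the preceding proof suffices. Otherwise, let $S$ be a maximal set of nodes with pairwise disjoint neighborhoods. By (3), $|S|\le\gamma$. By maximality and symmetry, every node is within distance $2$ from $S$.

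Repeat the preceding proof with $s=3$, $m=\lfloor\ln k\rfloor$, and $S$ in place of $Z_3$. Since $a_1/m\le10$, the ratio is at most $(r_0-1)+120+r_0+2$. ∎

*Proof (Lemma V.1).* We construct the graphs by induction on $s$, and we show that
$$\frac{c(B)}{W(B)}\ge L\Big(\frac{L-1}{L+1}\Big)^{s-1}. \tag{4}$$
By Bernoulli's inequality, the right-hand side is at least $L-2s$.

1) For $s=1$, take $|A_1|=L^3$, $d_1=L^2$ and $|A_2|=\lceil L^3e^{L+4}\rceil$. Then $W(B)=L$, and there are at most $K_1$ nodes. Choose the in-neighborhoods of the nodes of $A_2$ independently and uniformly among the $L^2$-element subsets of $A_1$.

Fix $C\subseteq A_1$ with $|C|=L^2$. A random in-neighborhood misses $C$ with probability
$$\prod_{j=0}^{L^2-1}\Big(1-\frac{L^2}{L^3-j}\Big)\ge\Big(1-\frac1{L-1}\Big)^{L^2}\ge e^{-L^2/(L-2)}\ge e^{-L-4}.$$
Therefore $C$ is a cover with probability at most $e^{-L^3}$. There are fewer than $2^{L^3}$ choices of $C$, so some outcome has $c(B)>L^2$.

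2) Suppose that $B$ has depth $s$, and let $N=|A_{s+1}|$. Take $b=LN$ disjoint copies of $B$, and merge their corresponding layers. For each $N$-element subset of the merged last layer, add a new node with that subset as its in-neighborhood. This gives a layered graph $B'$ of depth $s+1$, with $d_{s+1}=N$. Since $W(B)\ge L$,
$$L\le W(B')=b\,(W(B)+1)\le b\,(1+1/L)\,W(B).$$

Consider a smallest cover of $B'$ that lies in the first layer. Fewer than $N$ nodes of layer $s+1$ are unreachable from it, since otherwise some new node would be unreachable. It thus contains covers of at least $b-N$ copies of $B$, and
$$c(B')\ge b\,(1-1/L)\,c(B).$$
This proves (4) for $B'$. Finally, $L,N\le K_s$, so the number of nodes of $B'$ is at most
$$LNK_s+(LN^2)^N\le K_s^3+K_s^{3K_s}\le K_{s+1}. \qquad∎$$

*Proof (Lemma V.4).* Let $X$ be the set of nodes that transmit at least once. Since $c(B)\le Q$, the claim holds if $|X|\ge M$. Assume that $|X|<M$.

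Fix $i\in[n]$ and $w\in A_{s+1}$. Distinct lanes have disjoint sets of inner nodes. So among the $M$ clients with shadow $w$, there is a client $u$ none of whose lanes has an inner node in $X$.

By induction on $h$, the data held by a node after $h$ rounds can depend on $x_i$ only if the node is the end of a walk from $\sigma_i$ of length at most $h$ whose other nodes are all in $X$. The client $u$ recovers $x_i$. Take a shortest such walk to $u$,
$$\sigma_i=y_0\to y_1\to\dots\to y_\lambda=u .$$
Then $r_0\le\lambda\le r_0+s$, where the first inequality follows from Lemma V.2. We examine the two ends of this walk.

1) *The end of the walk.* Let $t$ be the last index such that $y_t$ has level at most $1$. The nodes $y_{t+1},\dots,y_\lambda$ have level at least $2$. Only the last of them is a client, because all edges leaving a client are of type (E4). By the choice of $u$, the edge $(y_{\lambda-1},u)$ is not on a lane.

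Hence $(\ast)$ applies to every edge after $y_t$. It follows that $y_t$ has level $1$, that $\lambda-t=s$, and that $\varphi(y_t),\dots,\varphi(y_\lambda)=w$ is a path in $B$. In particular, $t\le r_0\le\lambda$. Thus $y_{r_0}$ has positive level, and $w$ is reachable from $\varphi(y_{r_0})$ in $B$.

2) *The start of the walk.* The node $y_1$ is the first inner node of a lane $\Pi$ of color $i$. An inner node of $\Pi$ can be left in three ways: along $\Pi$, by an edge of type (E4), or by an edge of type (E3). The third is possible only from position $r_0-1$ of a spine.

An edge of type (E4) would end at an out-neighbor of $\sigma_i$, and the walk could then be shortened. So $y_1,\dots,y_{r_0-1}$ are the inner nodes of $\Pi$, and they all lie in $X$. The edge entering $y_{r_0}$ is not of type (E3), because $y_{r_0}$ has positive level. Therefore $y_{r_0}$ is the end of $\Pi$.

This node is not the hub, which has level $0$. It is not $u$, by the choice of $u$. It is not another client, by 1). Hence $\Pi$ was added in Step 3.

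Call a lane from Step 3 *active* if all its inner nodes are in $X$. We have shown that every $w\in A_{s+1}$ is reachable in $B$ from the shadow of the end of some active lane of color $i$. These shadows form a cover, so there are at least $c(B)$ active lanes of color $i$.

This holds for each of the $n$ colors, and each active lane contributes $r_0-1$ nodes of its own to $X$. Therefore $|X|\ge(r_0-1)\,n\,c(B)$. ∎

## References

[1] I. Kubjas and V. Skachek, "Data dissemination problem in wireless networks," arXiv:1504.00481, 2015.

[2] S. El Rouayheb, A. Sprintson and P. Sadeghi, "On coding for cooperative data exchange," arXiv:1002.1465, 2010.

[3] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," arXiv:1203.3445, 2012.

[4] M. Gonen and M. Langberg, "Coded cooperative data exchange problem for general topologies," arXiv:1202.2088, 2012.

[5] L. Levin, D. R. Kowalski and M. Segal, "Message and time efficient multi-broadcast schemes," *EPTCS*, vol. 132, pp. 21–37, 2013.

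[6] G. Emdin, R. Guerraoui and A. Paramonov, "On the completion time of broadcast," arXiv:2611.37489, 2026.

[7] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," *Proc. FOCS*, 2013.

[8] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, vol. 13, pp. 383–390, 1975.

[9] N. Alon, "Transversal numbers of uniform hypergraphs," *Graphs and Combinatorics*, vol. 6, pp. 1–4, 1990.

[10] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inform. Theory*, vol. 52, pp. 4413–4430, 2006.

[11] C. K. Ngai and R. W. Yeung, "Network coding gain of combination networks," *Proc. IEEE Information Theory Workshop*, 2004.
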